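# Interpolation With the Smallest Possible Hidden Layer: Exact Capacity and PPA-Completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network with $d$ inputs, one hidden layer, and $m$ affine outputs needs at least $m$ hidden neurons if its outputs are to span $R^m$ affinely. We determine how many input/output pairs $m$ neurons can match. For inputs in general position and any continuous sigmoid, they match $\max(d+1,\ m+\lceil d/2\rceil)$ arbitrary outputs, $d+m-1$ outputs in general position, and almost every choice of $d+m$ outputs. The first number is best possible for every monotone sigmoid, and the last is best possible for the piecewise linear sigmoid (hard tanh).

The weights come from the Borsuk–Ulam theorem. For hard tanh, computing them for at most $d+m-1$ pairs in general position is PPA-complete. Assuming the PCP theorem for PPAD, this task is PPAD-hard even at a constant fraction below capacity, where a constant number of additional neurons makes it solvable in polynomial time.

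## INTRODUCTION

The designer of a layered network must choose the number of hidden neurons and then find the weights. We study both tasks for the narrowest usable hidden layer. The first has an exact answer. The second is intractable, under standard complexity assumptions, even when suitable weights are known to exist.

A $(d,L,m)$ network computes

$$F(x)=B\,\sigma(Ax+a)+b ,$$

where $A$ is $L$ by $d$, $B$ is $m$ by $L$, and $\sigma$ acts on each coordinate. A *sigmoid* is any continuous $\sigma:R\to R$ with limits $-1$ at $-\infty$ and $1$ at $+\infty$. The piecewise linear sigmoid is $p(t)=\max(-1,\min(1,t))$. The network *accommodates* $N$ pairs $(x_j,y_j)$ if some weights give $F(x_j)=y_j$ for all $j$.

Our starting point is Alltop's report (Reference 1). It recalls Martin's dimensional bound for general pairs,

$$N\le L+1+L(d+1)/m , \tag{1}$$

and Martin's result that $\max(d,L)+1$ pairs can be accommodated when $L\ge m$ (Reference 2). Alltop constructs weights for $d+L-1$ pairs in general position when $\sigma=p$ and $L\ge 3m/2$. At $L=m$ these results place the capacity between $\max(d,m)+1$ and $d+m+2$.

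For a single output, References 3 through 5 obtain the correct order of magnitude. For several outputs, Reference 6 gives necessary and sufficient widths that differ by a factor of about two. None of these settles the case $L=m$.

**THEOREM 1.** Let $\sigma$ be a sigmoid, let $L\ge m$, and let the $N$ inputs be in general position. The $(d,L,m)$ network accommodates

- (a) all outputs, if $N\le\max(d+1,\ L+\lceil d/2\rceil)$;
- (b) all outputs in general position, if $N\le d+L-1$;
- (c) all outputs outside a proper algebraic subset of $R^{mN}$, if $N\le d+L$.

For $L=m$, raising the bound by one makes (a) false for every nondecreasing $\sigma$. It makes (b) false for every nondecreasing $\sigma$ when $d$ and $m$ are even. It makes (c) false for $\sigma=p$ and every input set in general position.

Thus Alltop's bound holds without the hypothesis $L\ge3m/2$. His assumption on the outputs is essential: for $d=m=L$, dropping it lowers the guarantee from $2d-1$ pairs to $\lceil 3d/2\rceil$.

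Spare neurons do matter for computing the weights. The class PPA (Reference 9) contains PPAD, and hence the problem of finding a Nash equilibrium. Factoring reduces to PPA in randomized polynomial time (Reference 11).

**THEOREM 2.** Let $\sigma=p$. The following problem is PPA-complete: given at most $d+m-1$ rational pairs, find $(d,m,m)$ weights that accommodate them, or exhibit a failure of general position among the inputs or the outputs.

For each fixed $0<\beta<1$, hardness holds for pairs in general position with $d=m$, $N\le 2d-d^{1-\beta}$, and outputs in $[-2,2]^m$, even if an error of $1/(32N^2)$ is allowed in every coordinate.

**THEOREM 3.** Let $\sigma=p$, and assume Hypothesis H of the next section. There is a constant $\delta_0>0$ for which it is PPAD-hard to find $(d,d,d)$ weights for at most $(2-\delta_0)d$ rational pairs in general position.

**THEOREM 4.** Let $\sigma=p$, $0\le s<d$, $N\le d+m-s$, and $L\ge m+\lceil m/(s+1)\rceil$. For rational pairs with inputs in general position, weights exist and can be found in polynomial time.

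In particular, $\lceil1/\delta_0\rceil$ additional neurons make the problem of Theorem 3 easy. Theorem 4 is a simple variant of Alltop's construction and is included for this comparison.

The hardness results of References 7 and 8 concern deciding whether weights exist. We know of no earlier completeness result for training in a range where their existence is guaranteed.

## BACKGROUND AND NOTATION

*General position.* Points of $R^d$ are in general position if every $d+1$ or fewer of them are affinely independent.

*Neuron vector.* This is a vector $(\sigma(\ell(x_j)))_j\in R^N$ with $\ell$ affine. For $\sigma=p$, a nonconstant neuron vector can be *normalized* to have minimum $-1$ and maximum $1$. Apply one increasing affine map to both the vector and $\ell$; the relation $u_j=p(\ell(x_j))$ is preserved.

*Output space.* Let $Y$ have rows $y_j$, and let $\mathbf 1$ be the all-ones vector. The output space is the span of $\mathbf 1$ and the columns of $Y$. The pairs are accommodated exactly when this space lies in the span of $\mathbf 1$ and $L$ neuron vectors. If $L=m$ and the output space has dimension $m+1$, the two spans coincide, so every neuron vector used must lie in the output space.

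*Sharp vector.* For $u\in[-1,1]^N$, let $\mathrm{Free}(u)=\{j:|u_j|<1\}$. Call $u$ sharp if some nonzero affine $f$ satisfies $u_j=\operatorname{sign}f(x_j)$ whenever $f(x_j)\ne0$. Changing free coordinates within $[-1,1]$ preserves sharpness.

We use three classical facts.

**BORSUK–ULAM THEOREM.** A continuous $G:[-1,1]^d\to R^d$ with $G(-z)=-G(z)$ on the boundary has a zero.

**POINCARÉ–MIRANDA THEOREM.** A continuous map from a box in $R^c$ to $R^c$ has a zero if, for each $j$, its $j$th component is negative on the lower $j$th face and positive on the upper one.

**ROUNDING PRINCIPLE** (Reference 17). An unsolvable finite system of weak linear inequalities stays unsolvable when each inequality is relaxed by a sufficiently small amount. For rational systems that amount may be taken as $2^{-\mathrm{poly}}$, and solvable systems can be solved in polynomial time.

Here "poly" denotes a polynomial in the binary length of the input. We also use three results on PPA.

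(P1) Finding adjacent grid points with opposite labels in Tucker's lemma is in PPA (References 9 and 10). Consequently, let $G$ be as in the Borsuk–Ulam theorem, computable in polynomial time, with Lipschitz constant $2^{\mathrm{poly}}$. Then finding $z$ with $\|G(z)\|_\infty\le2^{-\mathrm{poly}}$ is in PPA: label a fine grid by the signed index of the largest coordinate of $G$ in absolute value.

(P2) PPA is closed under polynomial-time Turing reductions (Reference 12).

(P3) The discrete ham sandwich problem is PPA-complete (Reference 10). Given $n$ nonempty finite subsets of $Z^n$, it asks for a hyperplane with at most half of each set on either open side.

**HYPOTHESIS H.** There are constants $\varepsilon,\delta,\Gamma>0$ for which the following problem is PPAD-hard. Given $n$ affine functions $\lambda_j$ on $R^n$, each involving at most two variables and having rational coefficients bounded by $\Gamma$, find $\xi\in[-1,1]^n$ with $|\xi_j-p(\lambda_j(\xi))|\le\varepsilon$ for all but $\delta n$ indices.

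REMARKS. The PCP-for-PPAD conjecture (Reference 13) says that, for some positive constants $\varepsilon$ and $\delta$, it is PPAD-hard to $\varepsilon$-satisfy all but a $\delta$ fraction of the gates of a generalized circuit. Each gate type is satisfied by a clipped affine function of its inputs with bounded coefficients, so the conjecture implies H. Reference 14 gives a proof of the conjecture. Since it is a recent preprint, we keep H as a hypothesis. Only Theorem 3 uses it.

## SPANNING SETS OF NEURONS

We first show that certain subspaces of $R^N$ are spanned by the neuron vectors they contain. Lemma 1 restates Lemma 2 of Reference 1.

**LEMMA 1.** For inputs in general position, every sharp vector is a neuron vector for $p$.

PROOF. The inputs at which $f$ vanishes are affinely independent. Choose an affine $g$ that agrees with $u$ there. Then $u_j=p(g(x_j)+Mf(x_j))$ for large $M$. ∎

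**LEMMA 2.** For $z\in[-1,1]^d$, put $f_z(x)=z\cdot x+1-\|z\|_\infty$ and $u(z)_j=p(Mf_z(x_j))$. If $M$ is large enough, every $u(z)$ is sharp. For rational inputs, $M=2^{\mathrm{poly}}$ suffices.

PROOF. Divide $f_z$ by the largest absolute value of its coefficients, which is at least $1/2$. The result satisfies the following system within $2/M$:

- $f(x_j)=0$ for $j\in\mathrm{Free}(u(z))$;
- $u(z)_jf(x_j)\ge0$ for all other $j$;
- one specified coefficient of $f$ has a specified value $\pm1$.

Only finitely many such systems arise. By the rounding principle, each one that arises for large $M$ has an exact solution. ∎

Note that $u(-z)=-u(z)$ on the boundary of the cube.

Now let $K\subset R^N$ be the kernel of a $c$ by $N$ matrix $\Phi$ of rank $c$. The *rank* of an index set is the rank of the corresponding columns of $\Phi$. Call $u\in K\cap[-1,1]^N$ *regular* if $\mathrm{Free}(u)$ has rank $c$, and *deficient* otherwise.

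The Borsuk–Ulam theorem readily gives one sharp vector in $K$ when $c\le d$. To obtain a spanning set, we add an equation that forces the solution to supply a new direction.

Fix a row vector $\psi$ outside the row space $\mathrm{Row}(\Phi)$. Call a set $J$ of rank $c$ *null* if some $\rho\in\psi+\mathrm{Row}(\Phi)$ vanishes on $J$. Such a $\rho$ is nonzero, and it is unique because $J$ has rank $c$. Assign an index $j(J)$ to every index set as follows.

- If $J$ has rank less than $c$, take the least index whose column is outside the span of the columns in $J$.
- If $J$ is null, take the least $j$ with $\rho_j\neq0$.
- Otherwise take $j(J)=1$.

For $u\in[-1,1]^N$ and $0\le\theta\le1$, let $J_\theta=\{j:|u_j|<1-\theta\}$. These sets shrink as $\theta$ grows, and they equal $\mathrm{Free}(u)$ for small $\theta$. For $0\le i\le c$, define

$$h_i(u)=\int_{\{\theta\,:\ \operatorname{rank}J_\theta=i\}}u_{j(J_\theta)}\,d\theta ,$$

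and put

$$h(u)=h_c(u)+\max(0,\min_j u_j)+\min(0,\max_j u_j).$$

All these functions are odd, and $h_0,\dots,h_{c-1}$ do not depend on $\psi$. For two vectors $u,u'$, the sets $J_\theta$ differ only for $\theta$ in a set of measure at most $N\|u-u'\|_\infty$. Hence the functions have Lipschitz constant at most $2N+3$. They have three further properties.

(i) If $\mathrm{Free}(u)$ has rank $i<c$, then $h_i(u)\ne0$. Indeed, all $J_\theta$ of rank $i$ have the same column span, and so the same index $j$. That index is not free, so $u_j=\pm1$.

(ii) If $\mathrm{Free}(u)$ is null, then $|h(u)|$ is at least the measure of $\{\theta:\operatorname{rank}J_\theta=c\}$, which is positive. Indeed, all $J_\theta$ of rank $c$ share the same $\rho$ and the same index $j$. That index is not free, and the two added terms in $h$ never have sign opposite to $u_j$.

(iii) If $J$ has rank $c$ and is not null, then some $\kappa\in K$ supported on $J$ has $\psi\kappa\ne0$. Otherwise $\psi$ would agree on $J$ with a member of $\mathrm{Row}(\Phi)$.

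Also $h(\pm\mathbf 1)\neq0$. This follows from the definition when $c\ge1$, and from (ii) when $c=0$.

**LEMMA 3.** Let $c\le d-1$. Suppose that an odd continuous map $g:[-1,1]^N\to R^{d-1-c}$ is nonzero at every deficient vector other than $\pm\mathbf 1$. (For $c=d-1$, this means that there are no such vectors.) Then $K$ is spanned by its regular sharp vectors.

PROOF. Otherwise some $\psi\notin\mathrm{Row}(\Phi)$ annihilates all of them. Define $h$ from this $\psi$, and apply the Borsuk–Ulam theorem to

$$G(z)=\big(\Phi u(z),\ g(u(z)),\ h(u(z))\big)\in R^d . \tag{2}$$

We obtain a sharp $u\in K$ with $g(u)=0$ and $h(u)=0$. The last equation excludes $\pm\mathbf 1$, so $u$ is regular. By (ii), $\mathrm{Free}(u)$ is not null. Take $\kappa$ from (iii). For small $t>0$, both $u$ and $u+t\kappa$ are regular and sharp, but $\psi$ cannot annihilate both. ∎

**LEMMA 4.** Let the inputs be in general position, and let $\sigma$ be any sigmoid. Every regular sharp $u\in K$ is a limit of neuron vectors for $\sigma$ that lie in $K$.

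PROOF. Let $f$ witness sharpness, and let $Z=\{j:f(x_j)=0\}$. Choose $T\subset\mathrm{Free}(u)$ of size and rank $c$. Then $K=\{w:w_T=Ew_{T^c}\}$ for some matrix $E$.

Fix $\tau$ with $\sigma(-\tau)<u_j<\sigma(\tau)$ for $j\in T$. Given $\eta>0$, fix numbers $t_j$ with $|\sigma(t_j)-u_j|<\eta$ for $j\in Z\setminus T$. For $t\in[-\tau,\tau]^T$, let $g_t$ be an affine function, depending continuously on $t$, with $g_t(x_j)=t_j$ on $Z$.

For large $M$, the vector $w(t)=(\sigma(g_t(x_j)+Mf(x_j)))_j$ is within $\eta$ of $u$ outside $T$, uniformly in $t$. Thus $Ew(t)_{T^c}=u_T+O(\eta)$. For small $\eta$, the map $t\mapsto w(t)_T-Ew(t)_{T^c}$ meets the Poincaré–Miranda conditions. At its zero, $w(t)\in K$ and $w(t)=u+O(\eta)$. ∎

PROOF OF THE LOWER BOUNDS IN THEOREM 1. If $N\le d+1$, every vector in $(-1,1)^N$ is a neuron vector, so one neuron per output coordinate suffices.

In the other cases we choose $K$ containing the output space, with $\dim K=\min(N,L+1)$, and verify the hypothesis of Lemma 3. We can then extend $\mathbf 1$ to a basis of $K$ by at most $L$ regular sharp vectors. Lemma 4 replaces these by neuron vectors in $K$, close enough to remain a basis.

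If $N\le L+1$, then $c=0$ and no vector is deficient. So assume $c=N-L-1\ge1$.

(a) Here $c\le\lceil d/2\rceil-1$, so $c\le d-1-c$. Take any such $K$, and let $g=(h_0,\dots,h_{c-1},0,\dots,0)$. Property (i) gives the hypothesis.

(b) Append $L-m$ generic coordinates to the outputs, so that they are in general position in $R^L$. Let $K$ be the new output space. No nonzero member of $K$ vanishes at $L+1$ indices. Equivalently, any $c$ columns of $\Phi$ are independent.

A deficient vector therefore has fewer than $c$ free coordinates, and is determined by its coordinates equal to $\pm1$. There are only finitely many such vectors, and none is zero. Since $d-1-c\ge1$, a generic linear map serves as $g$.

(c) By (b), we may assume $N=d+L$, so $c=d-1$. Extend the outputs as in (b). Require in addition that every matrix with $L+2$ rows $(1,y_j,\epsilon_j)$, for distinct indices and nonconstant signs $\epsilon_j=\pm1$, be nonsingular. All the determinants involved are nonzero polynomials in the extended outputs. Hence a suitable extension exists for all $Y$ outside a proper algebraic set.

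A deficient $u$ has at least $L+2$ coordinates equal to $\pm1$. The requirement forces them to have the same sign. Then $u-\mathbf 1$ or $u+\mathbf 1$ has $L+1$ zeros, so $u=\pm\mathbf 1$. ∎

Three examples, all with $L=m$, complete the proof of Theorem 1.

**EXAMPLE 1** (arbitrary outputs). Let $\sigma$ be nondecreasing, and let $N=\max(d+1,\ m+\lceil d/2\rceil)+1$. Take disjoint index sets $P,Q$ of sizes $\lceil d/2\rceil+1$ and $\lfloor d/2\rfloor+1$, and a surjection $q:P\to Q$. Choose inputs in general position with

$$\sum_{j\in P}(x_j-x_{q(j)})=0. \tag{3}$$

This is possible because Equation 3 is an affine dependence on $d+2$ points with no zero coefficient.

Consider the vectors $u$ for which $u_j-u_{q(j)}$ has a common value $D(u)$ for all $j\in P$. They form a space of dimension $N-\lceil d/2\rceil\ge m+1$. Inside it choose an output space of dimension $m+1$ containing $\mathbf 1$ and the indicator of $P$.

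If a neuron vector in this space had $D(u)>0$, then $\ell(x_j)>\ell(x_{q(j)})$ for all $j\in P$, contrary to Equation 3. Negative values are excluded in the same way. So the indicator of $P$, which has $D=1$, is not spanned.

**EXAMPLE 2** (outputs in general position). Let $\sigma$ be nondecreasing, let $d$ and $m$ be even, and let $N=d+m$. Use the inputs $x_t=(t,t^2,\dots,t^d)$ for $t=\pm1,\dots,\pm N/2$.

Let $\Phi$ have the $d/2$ rows $(t^k)_t$ with $k<d$ odd, and $d/2-1$ generic rows of sum zero. Any $d-1$ indices include at least $d/2$ values of $|t|$, so the first group of rows is independent on them. The generic rows can take arbitrary values on those indices. Hence any $d-1$ columns are independent, and $\ker\Phi$ is the output space of $N$ outputs in general position in $R^m$.

For a neuron vector $u\in\ker\Phi$, let $o(t)$ be the odd part of the polynomial $\ell(x_t)$. Then

$$0=\sum_{t>0}o(t)(u_t-u_{-t}).$$

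By monotonicity each term is nonnegative, and it vanishes only if $u_t=u_{-t}$. Thus $F(x_t)=F(x_{-t})$, although the outputs are distinct.

**EXAMPLE 3** (an open set of outputs). Let $\sigma=p$, and take any $d+m+1$ inputs in general position. A facet of their convex hull contains $d$ of them. Let $f$ be affine, zero on that facet, and positive at the other $m+1$ inputs. Assign those $m+1$ inputs the vertices of a simplex, and assign the facet inputs its barycenter.

Suppose that a sequence of accommodated outputs converges to this assignment. From each network take a normalized neuron vector, with affine function $\ell_n$. This vector is an affine function of the outputs. Along a subsequence these functions converge, so the neuron's values on the facet converge to a common number $\gamma\in(-1,1)$.

We can therefore write $\ell_n=g_n+\mu_nf$, with $g_n$ converging to the constant $\gamma$. For large $n$, attaining the value $1$ requires $\mu_n>0$, while attaining $-1$ requires $\mu_n<0$. This is impossible. Hence no outputs in some neighborhood of the assignment are accommodated.

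## DIFFICULTY OF WEIGHT ASSIGNMENT

We now construct pairs that force some neuron to be very steep and to satisfy prescribed linear equations. A variable is *private* to a linear form if it has coefficient 1 there and occurs in no other form of the system.

**LEMMA 5.** Let $v_1,\dots,v_\nu\in Z^r$. Let $\Lambda_1,\dots,\Lambda_n$ be rational linear forms on $R^\nu$, each with a private variable. Suppose that $s=r-n-2\ge1$, $d\ge r$, and $m\ge2\nu+r$.

In time polynomial in $d$, $m$, and the input length, one can construct $N=d+m-s$ pairs in general position with the following property. Any $(d,m,m)$ weights for $p$ with error at most $1/(32N^2)$ yield, in polynomial time, a nonzero $z\in R^r$ and a vector $w\in[-1,1]^\nu$ such that

$$w_t=\operatorname{sign}(z\cdot v_t)\ \text{ whenever } z\cdot v_t\ne0,\qquad |\Lambda_i(w)|\le\frac{\|\Lambda_i\|_1}{4N}.$$

Here $\|\Lambda_i\|_1$ is the sum of the absolute values of the coefficients.

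PROOF. We describe nominal pairs $(x_j^0,y_j^0)$ and then perturb them. There are three groups of indices.

- $H$ has two indices $t^\pm$ for each $t\le\nu$, with inputs $(\pm v_t,0)$.
- $C$ has $m+1+n-2\nu\ge r+1$ indices, all with input $0$.
- $S$ has $d-r+1$ indices, whose inputs are $0$ and the last $d-r$ unit vectors.

The total is $d+m-s$. For $u\in R^N$, write $w(u)_t=(u_{t^+}-u_{t^-})/2$. Let $K_0$ consist of those $u$ for which every $\Lambda_i(w(u))$ vanishes and every coordinate in $S$ equals the mean of $u$ over $H\cup C$. Note that $\mathbf 1\in K_0$.

Remove from $H\cup C$ the index $t^-$ of one private variable of each form. The remaining $m+1$ *base* coordinates parametrize $K_0$ freely. Take as columns of $Y^0$ the members of $K_0$ that are 1 at one base index and 0 at the others, omitting one base index in $H$. The output space is then $K_0$, and the base outputs are $0$ and the $m$ unit vectors. No entry of $Y^0$ exceeds the largest coefficient of the forms in absolute value.

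Add $\tau(j,j^2,\dots,j^d)$ to $x^0_j$ and $\tau(j,j^2,\dots,j^m)$ to $y^0_j$. Each determinant that tests general position is a polynomial in $\tau$ with a Vandermonde leading coefficient and coefficients of polynomial length. It is therefore nonzero for all positive $\tau\le2^{-\mathrm{poly}}$. Take $\tau$ so small that output coordinates move by at most $1/(32N^2)$ and input coordinates by at most $\eta$. We require $\zeta=\eta Nd<1/6$, and impose one more bound on $\zeta$ in Step 5.

Consider weights as in the statement. They satisfy $\|F(x_j)-y_j^0\|_\infty\le\epsilon$, where $\epsilon=1/(16N^2)$.

*Step 1. Every normalized neuron vector is close to $K_0$.* Suppose that an affine function $\pi\cdot y+\pi_0$ varies by at most $V$ over the base values $F(x_j)$. Then $|\pi_i|\le V+2\epsilon\|\pi\|_1$ for each $i$, so $\|\pi\|_1\le2mV$.

Taking $V=0$ shows that the base values span $R^m$ affinely. Hence $B$ is invertible, and each neuron's value is a nonconstant affine function of $F$. After normalization we may take $V=2$. Evaluating that affine function at the $y_j^0$ gives a member of $K_0$. It differs from the neuron vector $u$ by at most $4m\epsilon\le\gamma$ in each coordinate, where $\gamma=1/(4N)$. In particular, $|\Lambda_i(w(u))|\le\gamma\|\Lambda_i\|_1$.

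*Step 2. No normalized neuron saturates on $S$.* Each coordinate of $u$ in $S$ is within $2\gamma$ of the mean over $H\cup C$. Since $u$ attains both $1$ and $-1$, its values on $H\cup C$ come within $2\gamma$ of both. Their mean therefore has absolute value at most $1-(2-2\gamma)/N$. Thus $|u_j|\le1-1/N$ on $S$.

*Step 3. Some normalized neuron saturates on $C$.* Otherwise $F$ agrees with an affine map on $C\cup S$. This set has at least $d+2$ inputs, so it carries a nonzero affine dependence $\mu$, and

$$\Big\|\sum_j\mu_jy_j^0\Big\|_\infty\le\epsilon\|\mu\|_1. \tag{4}$$

The last $d-r$ input coordinates show that $|\mu_j|\le\eta\|\mu\|_1$ at each unit vector in $S$. Together with $\sum\mu_j=0$, this gives $\|\mu\|_1\le2\sum_C|\mu_j|+2d\eta\|\mu\|_1$. So if $k$ maximizes $|\mu_k|$ over $C$, then $0<\|\mu\|_1\le4N|\mu_k|$.

The column of $Y^0$ belonging to $k$ is 1 at $k$, zero elsewhere on $H\cup C$, and $1/|H\cup C|$ on $S$. Since $\sum_S\mu_j=-\sum_C\mu_j$, its product with $\mu$ has absolute value at least

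$$|\mu_k|\Big(1-\frac{|C|}{|H\cup C|}\Big)\ge\frac{2|\mu_k|}{N}\ge\frac{\|\mu\|_1}{2N^2}.$$

This contradicts Inequality 4.

*Step 4. That neuron is steep.* Write it as $u_j=p(\ell(x_j))$, and let $M$ be the largest absolute value of a linear coefficient of $\ell$. By Steps 2 and 3, $\ell$ changes by at least $1/N$ between two inputs within $\eta$ of the origin. Hence $1/M\le2\zeta$.

The function $\ell/M$ changes by at most $\zeta$ between any input and its nominal position. It is therefore at most $3\zeta$ in absolute value at the nominal inputs of $S$. So its constant term is at most $3\zeta$, and its last $d-r$ coefficients are at most $6\zeta<1$, in absolute value. The vector $\bar z$ of its first $r$ coefficients must then have an entry $\pm1$.

Put $w=w(u)$. If $\bar z\cdot v_t>6\zeta$, then $\ell(x_{t^+})>2\zeta M\ge1$ and $\ell(x_{t^-})<-1$, so $w_t=1$. Likewise, $\bar z\cdot v_t<-6\zeta$ gives $w_t=-1$.

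*Step 5. Rounding.* The vector $\bar z$ satisfies the following system within $6\zeta$:

- $z\cdot v_t\le0$ when $w_t<1$;
- $z\cdot v_t\ge0$ when $w_t>-1$;
- one specified entry of $z$ has a specified value $\pm1$.

Choose $\zeta=2^{-\mathrm{poly}}$ small enough for the rounding principle to apply to all such systems. An exact solution is the required $z$. ∎

PROOF OF HARDNESS IN THEOREM 2. Take a ham sandwich instance with $n_0$ sets and $\nu_0$ points in all. Append a coordinate 1 to each point. Place $s+2$ copies of the instance in disjoint groups of coordinates, so that $r=(s+2)(n_0+1)$. (References 15 and 16 use copies in this way to allow extra cuts in consensus halving.)

For each set in each copy, take the sum of its variables $w_t$ as a form. There are $n=(s+2)n_0$ forms, so $r-n-2=s$. Lemma 5 applies whenever $d$ and $m$ are at least $(s+2)(2\nu_0+n_0+1)$. This holds for $d=m$ and $s=\lceil d^{1-\beta}\rceil$ once $d^\beta\ge4(2\nu_0+n_0+1)$. The outputs lie in $[-2,2]^m$.

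Choose a copy on which $z$ is nonzero. If more than half of some set in that copy had $z\cdot v_t>0$, its form would be at least 1. Lemma 5 bounds it by $1/4$. The same holds on the negative side. So this part of $z$ defines a ham sandwich cut, and (P3) applies. ∎

PROOF OF THEOREM 3. We use Lemma 5 with $v_t=(1,t,\dots,t^{r-1})$, so that $z\cdot v_t$ is a nonzero polynomial in $t$. Its roots will carry out a computation, as cuts do in Reference 16.

Fix an integer $k$ with $2k\ge\max(3,5\Gamma)$. A *block* consists of $2k+1$ consecutive indices, and its *value* is the variable at the middle index. Its *argument* is a linear form bounded by $2k$ on the cube. The block contributes the form "sum of its variables minus its argument." Blocks are disjoint, and their first variables will be private.

For an instance of the problem in Hypothesis H, write $\lambda_j(\xi)=\alpha_j\xi_i+\beta_j\xi_{i'}+\gamma_j$. Give each $j$ one reference variable $\omega_j$, outside all blocks, and nine blocks. Let $q_j$ be the value of the ninth.

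Four of the blocks have the arguments

$$q_i+\omega_j-\omega_i,\quad q_i-\omega_j+\omega_i,\quad q_i+\omega_j+\omega_i,\quad q_i-\omega_j-\omega_i .$$

Let $T_{ji}$ be half the sum of the first two values minus half the sum of the last two. Four more blocks define $T_{ji'}$ in the same way. The ninth block has the argument $\alpha_jT_{ji}+\beta_jT_{ji'}+\gamma_j\omega_j$.

We may assume that $n$ is large. Put $s=\lfloor\delta n\rfloor-1$, $r=9n+s+2$, and $d=m=2\nu+r$. Since $\nu=O(n)$, we have $s\ge\delta_0d$ for a constant $\delta_0>0$. Lemma 5, applied to the $9n$ forms, gives $z$ and $w$ for which every form is $O(1/N)$.

The interval of each block contains a root, since otherwise its variables would sum to $\pm(2k+1)$. There are at most $9n+s+1$ roots, counted with multiplicity. Thus all but $s+1\le\delta n$ indices $j$ are *clean*: each of their blocks contains just one simple root, and $\omega_j=\pm1$.

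In a block with just one simple root, the value equals $p$ of the sum of the variables. If the root is the middle index, the two sides cancel. Otherwise at least $k+1$ variables, including the middle one, share the same value $\pm1$. Hence the value is $p(\text{argument})+O(1/N)$.

Define

$$T(a,b,q)=\tfrac12\big[p(q+a-b)+p(q-a+b)-p(q+a+b)-p(q-a-b)\big].$$

This function is odd in $a$, and $T(1,b,q)=bq$ for $b=\pm1$ and $|q|\le1$. Also $|T|\le1$, because the differences $p(q+a-b)-p(q+a+b)$ and $p(q-a+b)-p(q-a-b)$ have opposite signs.

Set $\xi_i=T(1,\omega_i,q_i)$ for every $i$. If $j$ is clean, then $T_{ji}=\omega_j\xi_i+O(1/N)$, whether or not $i$ is clean. The same holds for $i'$. Since $p$ is odd,

$$\xi_j=\omega_jq_j=p(\lambda_j(\xi))+O(1/N).$$

Thus $\xi$ solves the given instance. ∎

## WEIGHT ASSIGNMENT ALGORITHMS

The first algorithm uses $m$ neurons and at most $m$ calls to (P1). The second uses spare neurons and only linear algebra.

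PROOF OF MEMBERSHIP IN THEOREM 2. If $N\le m+1$, take $K=R^N$ and $g=0$. Otherwise let $K$ be the output space. If its dimension is below $m+1$, any $m+1$ outputs violate general position. We may therefore assume that $K=\ker\Phi$, with $\Phi$ an integer matrix of rank $c$, where $1\le c\le d-2$.

To define $g$ in this case, call $u^*\in K$ *critical* if it equals $\pm1$ outside a set of fewer than $c$ independent columns. By Cramer's rule, there is a computable $\Delta=2^{\mathrm{poly}}$ such that each critical vector, written over a common denominator, has denominator and numerators bounded by $\Delta$. Let $g$ have first coordinate $\sum_j(2\Delta+1)^ju_j$ and all others zero. A nonzero integer polynomial with coefficients bounded by $\Delta$ cannot vanish at $2\Delta+1$. Hence $\|g(u^*)\|_\infty\ge1/\Delta$ at every critical vector.

Start with the list $\{\mathbf 1\}$, and repeat the following steps until it spans $K$.

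(1) Choose $\psi\notin\mathrm{Row}(\Phi)$ annihilating the list. By (P1), find $z$ for which the map of Equation 2 has $\|G(z)\|_\infty\le\tau^2$. Here $\tau=2^{-\mathrm{poly}}$ is small enough for the estimates below. Put $u=u(z)$ and $J=\{j:|u_j|<1-\tau\}$.

(2) Suppose that $J$ has rank less than $c$ and its columns are dependent. A minimal dependence gives a nonzero member of $K$ with at least $m+1$ zeros. Report the corresponding outputs as a failure of general position.

The remaining case of rank less than $c$, with independent columns, cannot occur. To see this, round the coordinates outside $J$ to $\pm1$. The equation $\Phi u^*=0$ for the coordinates in $J$ is then satisfied within $2^{\mathrm{poly}}\tau$, so it has an exact solution. This solution is critical, and it lies within $2^{\mathrm{poly}}\tau$ of $u$. That contradicts $\|g(u)\|_\infty\le\tau^2$.

(3) Now $J$ has rank $c$. If $\mathrm{Free}(u)$ were null, property (ii) would give $|h(u)|\ge\tau$. So property (iii) applies, and some vector $\kappa$ in a basis of the members of $K$ supported on $\mathrm{Free}(u)$ has $\psi\kappa\ne0$.

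(4) Change $u$ on $J$ by at most $2^{\mathrm{poly}}\tau^2<\tau$ to obtain $u'\in K$. Both $u'$ and $u'+t\kappa$, for small $t>0$, are sharp. Add to the list one that $\psi$ does not annihilate.

The bounds on $\tau$ and on the lengths of the new vectors do not depend on $\psi$, so the lengths do not grow from round to round. Lemma 1 converts the final list into hidden weights, unless the zero set of some $f$ is affinely dependent. In that case we report a failure of general position among the inputs. The output weights solve a linear system. Membership follows from (P2). ∎

PROOF OF THEOREM 4. As in References 1 and 4, we use differences of nearly equal neurons.

Choose $Q\subset\{2,\dots,N\}$ of size $\min(m,N-1)$ such that the vectors $y_q-y_1$, $q\in Q$, span all the $y_j-y_1$. Let $S$ be the rest of $\{2,\dots,N\}$, so $|S|\le d-1-s$. There are vectors $v^q\in R^N$, supported on $S\cup\{q\}$, with

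$$y_j-y_1=\sum_{q\in Q}v^q_j\,(y_q-y_1)\quad\text{for all } j .$$

Divide $Q$ into at most $\lceil m/(s+1)\rceil$ groups of size at most $s+1$. For each group, choose a nonzero affine $f$ vanishing on that group and on $S$, and put $u=(\operatorname{sign}f(x_j))_j$. For small $t>0$, the vector $u$ and the vectors $u+tv^q$, with $q$ in the group, are sharp. Their differences give the $v^q$. Lemma 1 now supplies at most $m+\lceil m/(s+1)\rceil$ neurons whose span, together with $\mathbf 1$, contains the output space. ∎

Table 1 collects the conclusions for square networks. The hardness proofs require $L=m$ and $\sigma=p$. They leave open whether hardness persists with one spare neuron.

TABLE 1. The $(d,d,d)$ Network With $\sigma=p$ and Inputs in General Position.

| Number of pairs | Outputs accommodated | Finding the weights |
|---|---|---|
| $N\le d+1$ | All | Polynomial time |
| $N\le\lceil3d/2\rceil$ | All | Not classified here |
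| $N\le(2-\delta_0)d$ | All in general position | PPAD-hard under Hypothesis H |
| $N\le2d-1$ | All in general position | PPA-complete |
| $N=2d$ | Almost all | Not classified here |
| $N=2d+1$ | An open set is missed | Weights need not exist |

## REFERENCES

1. W. O. Alltop. *Piecewise Linear Neural Networks.* China Lake, Calif., Naval Air Warfare Center Weapons Division, August 1992. (NAWCWPNS TP 8071.)
2. J. M. Martin. *Equations of Learning and Capacity of Layered Neural Networks* (NWC TP 7013, 1989) and *On the Interpolation Properties of Feedforward Layered Neural Networks* (NWC TP 7094, 1990), as reported in Reference 1.
3. E. B. Baum. "On the Capabilities of Multilayer Perceptrons," *J. Complexity*, Vol. 4 (1988).
4. S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. "Network Size and Weights Size for Memorization With Two-Layers Neural Networks," arXiv:2006.02855.
5. L. Madden and C. Thrampoulidis. "Memory Capacity of Two Layer Neural Networks With Smooth Activations," arXiv:2308.02001.
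6. A. Elisseeff and H. Paugam-Moisy. "Size of Multilayer Networks for Exact Learning: Analytic Approach," *NIPS* (1996).
7. A. Blum and R. L. Rivest. "Training a 3-Node Neural Network Is NP-Complete," *Neural Networks*, Vol. 5 (1992).
8. D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. "Training Fully Connected Neural Networks Is ∃R-Complete," *NeurIPS* (2023).
9. C. H. Papadimitriou. "On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence," *J. Comput. System Sci.*, Vol. 48 (1994).
10. A. Filos-Ratsikas and P. W. Goldberg. "The Complexity of Splitting Necklaces and Bisecting Ham Sandwiches," *STOC* (2019), arXiv:1805.12559.
11. E. Jeřábek. "Integer Factoring and Modular Square Roots," *J. Comput. System Sci.*, Vol. 82 (2016).
12. S. R. Buss and A. S. Johnson. "Propositional Proofs and Reductions Between NP Search Problems," *Ann. Pure Appl. Logic*, Vol. 163 (2012).
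13. Y. Babichenko, C. H. Papadimitriou, and A. Rubinstein. "Can Almost Everybody Be Almost Happy?" *ITCS* (2016).
14. OpenAI. "The PCP-for-PPAD Conjecture: A Quasilinear Reduction," preprint, github.com/openai/math (September 2026).
15. A. Filos-Ratsikas, A. Hollender, K. Sotiraki, and M. Zampetakis. "Consensus-Halving: Does It Ever Get Easier?" arXiv:2002.11437.
16. A. Filos-Ratsikas, S. K. S. Frederiksen, P. W. Goldberg, and J. Zhang. "Hardness Results for Consensus-Halving," *MFCS* (2018).
17. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
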